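\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.2in]{geometry}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}

\title{Exact Capacity of Private Crowdsourcing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Labels aggregated from a crowd are often published, and they carry information about every worker who contributed. We determine how many items $m$ workers can label under $(\eps,\delta)$-differential privacy in the multi-class Dawid--Skene model. For $e^{-o(m)}\le\delta=o(1/m)$, the answer is $\exp(mI_\tau(\pi)+o(m))$. Here $\tau m=\eps^{-1}\log(1+\eps/\delta)$, and $I_\tau(\pi)$ is a new exponent that equals the average Chernoff information $I(\pi)$ at $\tau=0$. Below this threshold the minimax error vanishes. Above it, every private algorithm confuses two classes completely, even though the non-private error may be exponentially small. When $\tau\to0$, privacy is free below the threshold: a linear-time algorithm attains the non-private exponent $mI(\pi)$, and under mild conditions it needs no knowledge of the workers' abilities.
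\end{abstract}

\section{Introduction}

Training sets are commonly labeled by merging the answers of many unreliable sources. The merged labels are then released, or used to train a model that is released. The sources may have something to protect. Judgments about political or medical content reveal facts about the person who made them. In private learning by teacher ensembles (PATE) \cite{pate1,pate2}, each source is a classifier trained on confidential records. In both settings one would like to know how many labels can be extracted from a crowd before its members are exposed.

Without privacy, the model of Dawid and Skene \cite{ds} is well understood \cite{kos,zhang,ok}. Gao, Lu and Zhou \cite{glz} showed that the optimal error with $m$ workers is $\exp(-(1+o(1))mI(\pi))$, where $I(\pi)$ is the average Chernoff information of the workers. This gives the required number of workers with its exact constant, and that number does not depend on the number $n$ of items.

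Under differential privacy \cite{dmns,dr}, the known results concern orders of magnitude. Private testing of a single item is understood up to constant factors \cite{ckmsu}. For many items, stability tests \cite{dl,ts} and the sparse vector technique \cite{btt,pate2} release labels cheaply when the votes are decisive. In the other direction, fingerprinting arguments show that about $\sqrt n$ sources are needed for suitably constructed data \cite{buv,su,dssuv,ptu}. These constructions choose the distribution of the data, typically with column means spread over an interval. They do not apply to a given crowd, whose answers to an item follow one of $k$ known and well separated laws. To our knowledge, no sharp threshold was available for this problem.

\paragraph{Main Contribution.} We find the threshold for heterogeneous workers, any fixed number of classes, and the range of privacy levels in (\ref{eq:regime}) below. It is
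$$\log n=mI_\tau(\pi),$$
with the exponent $I_\tau(\pi)$ defined in (\ref{eq:I}). Past the threshold, classes merge in groups, and we identify the limiting minimax error as a step function of $\log n/m$. The exponent comes from list decoding: private aggregation is possible when corrupting $\tau m$ workers leaves only boundedly many essentially different labelings, and impossible otherwise. For constant $\eps$ we have $\tau\to0$, and the number of workers that is necessary and sufficient for a small error $\beta$ becomes
$$m=(1+o(1))\,\frac{\max\{\log(1/\beta),\ \log n\}}{I(\pi)}.$$
For two classes, this means that a private algorithm can beat random guessing only when a non-private one could label every item correctly.\\

Section \ref{sec:setting} describes the model and Section \ref{sec:main} states the threshold. Section \ref{sec:adapt} gives the linear-time algorithm and treats unknown abilities. Section \ref{sec:disc} shows that private voting rules have a lower threshold, and lists what remains open. Section \ref{sec:proof} contains the proofs.

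\section{Problem Setting}\label{sec:setting}

Item $j\in[n]$ has an unknown label $y_j\in[k]$, and worker $i\in[m]$ reports $X_{ij}\in[k]$. The reports are independent, with $\PP(X_{ij}=h)=\pi^{(i)}_{gh}$ when $y_j=g$. A column of $X$ with label $g$ therefore has law $P_g=\bigotimes_i\pi^{(i)}_{g*}$. Throughout, $m\to\infty$, the number $k\ge2$ is fixed, and $\pi^{(i)}_{gh}\ge\rho$ for a constant $\rho>0$. The quantities $n,\pi,\eps,\delta$ may depend on $m$. We write
$$\nu=\frac{\log n}{m},\qquad B=\log\frac1\rho,\qquad D_{ig}(Q)=D(Q\,\|\,\pi^{(i)}_{g*})\in[0,B],$$
where $D$ is the Kullback--Leibler divergence.

Let $d(X,X')$ be the number of rows in which two matrices differ. A randomized estimator $\hat y$ is \emph{$(\eps,\delta)$-private} if
$$\PP(\hat y(X)\in E)\le e^\eps\,\PP(\hat y(X')\in E)+\delta$$
for every set $E$ and all $X,X'\in[k]^{m\times n}$ with $d(X,X')=1$. This protects the whole record of a worker, whether or not the model holds. With the loss $L(\hat y,y)=\frac1n\sum_j\II\{\hat y_j\ne y_j\}$, we study
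$$\mathcal M_{\eps,\delta}=\inf_{\hat y\ (\eps,\delta)\text{-private}}\ \sup_{y\in[k]^n}\EE_{\pi,y}L(\hat y,y).$$

Iterating the definition gives, whenever $d(X,X')\le r$,
\begin{equation}\label{eq:group}
\PP(\hat y(X)\in E)\le e^{\eps r}\,\PP(\hat y(X')\in E)+\frac\delta\eps(e^{\eps r}-1).
\end{equation}
The last term reaches $1$ at $r=t$, where
$$t=\frac1\eps\log\Big(1+\frac\eps\delta\Big).$$
We put $\tau=\min\{t/m,1\}$. Our asymptotic results assume
\begin{equation}\label{eq:regime}
\eps=O(1),\qquad m\eps\to\infty,\qquad m\delta\to0,\qquad \log(1/\delta)=o(m).
\end{equation}
The third condition is the usual one that forbids publishing the record of a random worker. Given the third, the second is necessary for consistency, by (\ref{eq:group}) with $r=m$. The fourth allows any polynomially or subexponentially small $\delta$.

\section{Main Results}\label{sec:main}

In this section the estimator may use $\pi$. For $g\ne h$ and $\tau\ge0$, define
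\begin{equation}\label{eq:C}
C_{g\to h}(\tau)=\min_{s}\ \min_{Q_1,\dots,Q_m}\ \max\left\{\frac1m\sum_{i=1}^m s_iD_{ig}(Q_i),\ \frac1m\sum_{i=1}^m s_i^2D_{ih}(Q_i)\right\}.
\end{equation}
The $Q_i$ range over distributions on $[k]$, and $s$ ranges over vectors in $[0,1]^m$ with $\sum_i(1-s_i)\le\tau m$. Our exponent is
\begin{equation}\label{eq:I}
I_\tau(\pi)=\min_{g\ne h}C_{g\to h}(\tau).
\end{equation}
At $\tau=0$, formula (\ref{eq:C}) is the variational form of the Chernoff information \cite[Section 11.9]{ct}, so
$$I_0(\pi)=I(\pi)=\min_{g\ne h}\max_{0\le\lambda\le1}\Big\{-\frac1m\sum_{i}\log\sum_l\big(\pi^{(i)}_{gl}\big)^{1-\lambda}\big(\pi^{(i)}_{hl}\big)^{\lambda}\Big\}$$
is the exponent of \cite{glz}. At $\tau=1$ the exponent is zero. By raising the coordinates of a feasible $s$, one sees that
\begin{equation}\label{eq:lip}
0\le C_{g\to h}(\tau)-C_{g\to h}(\tau+\eta)\le2B\eta\qquad(\eta\ge0).
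\end{equation}

Let $\mathcal G(x)$ be the graph on $[k]$ that joins $g$ and $h$ when $C_{g\to h}(\tau)\le x$ or $C_{h\to g}(\tau)\le x$. Let $k^*(x)$ be the size of its largest connected component.

\begin{thm}\label{thm:main}
Assume (\ref{eq:regime}) and $n\to\infty$. For every constant $c>0$,
$$1-\frac1{k^*(\nu-c)}-o(1)\ \le\ \mathcal M_{\eps,\delta}\ \le\ 1-\frac1{k^*(\nu+c)}+o(1).$$
In particular, $\mathcal M_{\eps,\delta}\to0$ if $\log n\le m(I_\tau(\pi)-c)$, and $\mathcal M_{\eps,\delta}\ge\frac12-o(1)$ if $\log n\ge m(I_\tau(\pi)+c)$.
\end{thm}

The two bounds agree unless $\nu$ is within $c$ of one of the finitely many values $C_{g\to h}(\tau)$. A private algorithm can recover the component of each label, and in the worst case it can only guess within a component. The merging is transitive. Two very different classes become indistinguishable once a chain of close classes connects them.

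The powers $s_i$ and $s_i^2$ in (\ref{eq:C}) have the following meaning. By (\ref{eq:group}), if many data sets lie within fewer than $t$ rows of one matrix $W$, a private output cannot reveal which of them was the input. Suppose that data set $a$ keeps a random set $S_a$ of rows of $W$, with row $i$ kept with probability $s_i$. We give $W$ a few columns whose rows in $S_a$ follow unusual laws $Q_i$. Data set $a$ keeps all of these unusual entries, and explains the columns as rare items of class $g$. Another data set $b$ keeps only the entries in $S_a\cap S_b$, and explains the same columns as rare items of class $h$. Row $i$ lies in this intersection with probability $s_i^2$. Both explanations are plausible when $\nu$ exceeds both averages in (\ref{eq:C}), and accurate labels would then reveal $a$. The upper bound shows that no other arrangement of rows gives a stronger obstruction.

When $t=o(m)$, which holds under (\ref{eq:regime}) for every constant $\eps$, we also obtain the exact rate.

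\begin{thm}\label{thm:rate}
Assume (\ref{eq:regime}) and $t=o(m)$, and let $c>0$ be a constant. If $\log n\le m(I(\pi)-c)$, then
$$\mathcal M_{\eps,\delta}=\exp\big(-(1+o(1))mI(\pi)\big).$$
If $\log n\ge m(I(\pi)+c)$, then $\mathcal M_{\eps,\delta}\ge\frac12-o(1)$.
\end{thm}

In this regime, privacy either leaves the exponent unchanged or rules out consistency, and the boundary does not depend on $\eps$ or $\delta$. It is the same boundary as for recovering all $n$ labels without privacy. For comparison, the online algorithm of \cite{btt} asks for vote margins, and hence a number of workers, of order at least $\eps^{-1}\sqrt{\log(1/\delta)}\log(n/\delta)$.

In the one-coin model, $k=2$ and worker $i$ is correct with probability $p_i$. For identical workers, the dependence on $\tau$ is nearly explicit.

\begin{corollary}\label{cor:coin}
Let $p_i=(1+\theta)/2$ for all $i$, with $0<\theta<1$. For $0\le\tau\le1$,
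$$\frac{\theta^2}{2}\chi(\tau)\le I_\tau(\pi)\le\frac{\theta^2}{2(1-\theta^2)}\chi(\tau),\qquad\text{where}\quad\chi(\tau)=\left(\frac{2(1-\tau)}{1+\sqrt{1-\tau}}\right)^2.$$
\end{corollary}

Put $m_0=2\log n/\theta^2$. For weak workers ($\theta$ small), the critical crowd size solves
$$2(m-t)=\sqrt{m_0}\,\big(\sqrt m+\sqrt{m-t}\big).$$
When $t$ is small compared with $m_0$, this gives $m\approx m_0+\frac32t$. Losing $t$ workers would cost $t$, and decoding uniquely against $t$ corrupted workers would cost $2t$. The price of privacy lies strictly between the two.

\section{Adaptive Estimation}\label{sec:adapt}

We now give an efficient procedure for $t=o(m)$. It follows the propose-test-release scheme \cite{dl,ts}, and as in \cite{btt} it pays only for items whose votes are close. Its input is an array of scores $\sigma_{jg}(X)$ with \emph{sensitivity} $\Delta$, meaning that changing one row of $X$ changes each score by at most $\Delta$. Set
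$$K_m=\big\lceil\sqrt{m/t}\,\big\rceil,\qquad q=kK_m+1,\qquad \Gamma=\frac{2\Delta q}{\eps}\log\Big(1+\frac{e^{\eps/q}-1}{2\delta/q}\Big).$$
Let $\xi_0$ and $\xi_{jg}$ be independent, with density proportional to $\exp(-\eps|x|/(2\Delta q))$ on $[-\Gamma,\Gamma]$. Adding such a variable to a statistic of sensitivity $2\Delta$ is $(\eps/q,\delta/q)$-private \cite{geng}.
\begin{enumerate}
\item For each item, compute the gap between its two largest scores. Let $G$ be the $(K_m+1)$th smallest gap, with $G=\infty$ if $n\le K_m$.
\item If $G+\xi_0\le3\Gamma+2\Delta$, return $(1,\dots,1)$. Otherwise return
\begin{equation}\label{eq:est}
\hat y_j=\arg\max_{g\in[k]}(\sigma_{jg}+\xi_{jg}).
\end{equation}
\end{enumerate}
When $\pi$ is known we use $\sigma^*_{jg}=\sum_i\log\pi^{(i)}_{gX_{ij}}$, which has sensitivity $B$. Any scores close to these do equally well.

\begin{thm}\label{thm:scores}
The procedure is $(\eps,\delta)$-private. Assume (\ref{eq:regime}), $t=o(m)$, $\Delta=O(1)$ and $\log n\le m(I(\pi)-c)$ for a constant $c>0$. Suppose that, for every constant $\zeta>0$,
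\begin{equation}\label{eq:close}
\frac1m\log\PP_{\pi,y}\Big(\max_{j,g}|\sigma_{jg}-\sigma^*_{jg}|>\zeta m\Big)\to-\infty.
\end{equation}
Then $\EE_{\pi,y}L(\hat y,y)\le\exp(-(1+o(1))mI(\pi))$.
\end{thm}

When $\pi$ is unknown, one worker can influence the estimated abilities of all the others. We control this by starting from a softened vote. Fix $\alpha\in(0,1)$, let $V_{jg}=\sum_i\II\{X_{ij}=g\}$, and define
$$a_{jg}=\min\Big\{1,\frac{(V_{jg}-\max_{h\ne g}V_{jh})_+}{\alpha m}\Big\},\qquad
\hat\pi^{(i)}_{gh}=\max\Big\{\alpha,\frac{\sum_ja_{jg}\II\{X_{ij}=h\}}{\max\{\alpha n,\sum_ja_{jg}\}}\Big\}.$$
We use the scores $\sigma_{jg}=\sum_i\log\hat\pi^{(i)}_{gX_{ij}}$. The matrices $\hat\pi^{(i)}$ are never released.

\begin{thm}\label{thm:adaptive}
With these scores and $\Delta=4\alpha^{-3}+\log(1/\alpha)$, the procedure is $(\eps,\delta)$-private and takes $O(mn)$ arithmetic operations. Assume (\ref{eq:regime}), $t=o(m)$, $n\to\infty$ and $\log n\le m(I(\pi)-c)$ for a constant $c>0$. Suppose that $\alpha\le\rho$, that every class has at least $\alpha n$ items, and that $\frac1m\sum_i(\pi^{(i)}_{gg}-\pi^{(i)}_{gh})\ge2\alpha$ for all $g\ne h$. Then
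$$\EE_{\pi,y}L(\hat y,y)\le\exp\big(-(1+o(1))mI(\pi)\big).$$
\end{thm}

\section{Discussion}\label{sec:disc}

\subsection{Majority Voting}

The aggregators in \cite{pate1,pate2} see only the vote counts of each item. The next bound applies to any such restriction. It holds for all $m,n,\pi,\eps,\delta$, with none of the asymptotic assumptions of Section \ref{sec:setting}.

\begin{thm}\label{thm:finite}
Let $T$ be a function on $[k]^m$, let $g\ne h$, and suppose that
$$\kappa=\sum_v\min\{P_g(T=v),P_h(T=v)\}>0.$$
Every $(\eps,\delta)$-private estimator that depends on $X$ only through $T(X_{*1}),\dots,T(X_{*n})$ satisfies
$$\sup_y\EE_{\pi,y}L(\hat y,y)\ge\frac12-\sinh(\eps)\sqrt{\frac{2m}{n\kappa}}-2m\delta.$$
\end{thm}

Taking $T$ to be the identity covers all estimators. For vote counts in the one-coin model, let
$$J(p)=-\min_{0<x\le1}\frac1m\sum_i\log\big(p_ix+(1-p_i)/x\big).$$
When the $p_i$ are bounded away from $0$ and $1$, and $J(p)$ is bounded away from $0$, majority voting has error $\exp(-(1+o(1))mJ(p))$ \cite[Theorem 5.1]{glz}.

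\begin{corollary}\label{cor:mv}
Assume (\ref{eq:regime}), $t=o(m)$, $\frac12\le p_i\le1-\rho$, and $J(p)\ge c$ for a constant $c>0$. Among private estimators that use only vote counts, the minimax risk is $\exp(-(1+o(1))mJ(p))$ if $\log n\le m(J(p)-c)$. It is at least $\frac12-o(1)$ if $\log n\ge m(J(p)+c)$.
\end{corollary}

Without privacy, ignoring the workers' abilities only slows the convergence. With privacy, when $\nu$ stays strictly between $J(p)$ and $I(\pi)$, no rule based on counts beats a coin flip. The weighted rule (\ref{eq:est}) still has exponentially small error there.

\subsection{Open Questions}

When $t$ is proportional to $m$, Theorem \ref{thm:main} gives the threshold and the limiting risk, but not the speed of convergence below the threshold. Its estimator uses $\pi$, and we do not claim that it is efficient. Our upper bound does not use the condition $\log(1/\delta)=o(m)$, but the lower bound does, so the threshold for exponentially small $\delta$ remains open.

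\section{Proofs}\label{sec:proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
For the upper bound, we show that any matrix is close to typical data sets of only a few essentially different labelings, and we sample from these with weights that decay with the distance. Weights of this kind appear in \cite{ad,hkmn,auz}; ours are shaped to lose no constant factor. For the lower bound, we hide a fingerprinting code of the Boneh--Shaw type \cite{bs} among the rare columns of the data, and then apply a packing argument as in \cite{ht}. Hiding code columns among other columns is also the idea of the padding in \cite{buv,ptu}. The three lemmas used below are proved in Section \ref{sec:tech}. We take $m$ large throughout.

\paragraph{Upper Bound.} Let $\bar g$ be the component of $g$ in $\mathcal G(\nu+c)$, and let $\bar y=(\bar y_1,\dots,\bar y_n)$. It suffices to estimate $\bar y$ privately with vanishing error, since we can then pick a uniformly random class in each estimated component. If there is only one component, there is nothing to do. Otherwise,
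\begin{equation}\label{eq:sep}
C_{g\to h}(\tau)>\nu+c\quad\text{whenever }\bar g\ne\bar h,
\end{equation}
which forces $\tau<1$ and $t=\tau m$.

Let $\eta=\min\{1/2,c/(2+6B)\}$, and fix an integer $K$ with $K\eta\ge k\log(K+1)+1$. For a set $\mathcal J$ of items, let $Q_i^{\mathcal J}$ be the empirical distribution of $(X_{ij})_{j\in\mathcal J}$. Define the typical set $\mathcal T_y$ to consist of all $X$ such that
\begin{equation}\label{eq:typ}
\sum_iD_{ig}(Q_i^{\mathcal J})\le(\nu+\eta)m
\end{equation}
for every $g$ and every set $\mathcal J\subseteq\{j:y_j=g\}$ of size $K$. Write $d_H$ for the Hamming distance between label vectors.

\begin{lemma}\label{lm:list}
There are constants $M$ and $H$, depending only on $k,\rho,c$, such that the following hold.
\begin{itemize}
\item[i)] $\PP_{\pi,y}(X\notin\mathcal T_y)\le e^{-m}$.
\item[ii)] If $X\in\mathcal T_y$, $X'\in\mathcal T_{y'}$ and $d(X,X')\le\eta m$, then $d_H(\bar y,\bar y')\le k^2K$.
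\item[iii)] For every matrix $W$, the list $\mathcal L(W)=\{\bar y:d(W,\mathcal T_y)\le(\tau+\eta)m\}$ is covered by $M$ Hamming balls of radius $H$.
\end{itemize}
\end{lemma}

Fix $\zeta\in(0,1)$. Let $R_{\bar y}$ be the law of the vector obtained from $\bar y$ by replacing each coordinate, independently with probability $\zeta$, by a uniformly random component. Then $R_{\bar y}\le(k/\zeta)^{d_H(\bar y,\bar y')}R_{\bar y'}$ pointwise. By part iii), the function $\bar R_W=\max_{\bar y\in\mathcal L(W)}R_{\bar y}$, taken to be zero for an empty list, satisfies
\begin{equation}\label{eq:env}
\sum_z\bar R_W(z)\le\Lambda:=M(k/\zeta)^H.
\end{equation}

Put $\gamma=\eta\zeta/(2\Lambda)$, $\eps'=(1-\eta/2)\eps$ and $r_0=1/(\gamma\eps')$. Note that $r_0=o(m)$. Let $\phi(x)=e^x$ for $x\le0$ and $\phi(x)=1+x$ for $x>0$, and define
$$w(r)=\gamma\Big(\phi\big(\eps'(r_0-r)\big)-\frac{\delta}{e^\eps-1}\Big)_+.$$
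Since $0\le\phi'\le\min\{1,\phi\}$,
\begin{equation}\label{eq:w}
0\le w(r)-w(r+1)\le\gamma\eps,\qquad w(r)\le e^{\eps'}w(r+1)+\gamma\delta.
\end{equation}
Also $1\le w(0)\le2$, and $w(r)\le\gamma$ for $r\ge r_0$. Finally, $\log((e^\eps-1)/\delta)\le\eps(t+1)$, so $w(r)=0$ for $r\ge r_0+(t+1)/(1-\eta/2)$. In particular, $w(r)=0$ for $r\ge(\tau+\eta)m-1$.

On input $W$, set
$$v_W(z)=\max_y\,w\big(d(W,\mathcal T_y)\big)R_{\bar y}(z),\qquad Z_W=\zeta+\sum_zv_W(z).$$
The estimator returns $z$ with probability $v_W(z)/Z_W$. With the remaining probability $\zeta/Z_W$ it declares failure and returns a fixed vector.

To check privacy, let $d(W,W')=1$. Each distance $d(\cdot,\mathcal T_y)$ changes by at most one, and every $y$ with positive weight at $W$ or at $W'$ has $\bar y\in\mathcal L(W)$. Hence (\ref{eq:w}) gives
$$|v_W-v_{W'}|\le\gamma\eps\bar R_W,\qquad v_W\le e^{\eps'}v_{W'}+\gamma\delta\bar R_W.$$
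By the first inequality and (\ref{eq:env}), $|Z_W-Z_{W'}|\le\eta\eps\zeta/2$. Since $Z_W\ge\zeta$, this implies $Z_{W'}\le e^{\eta\eps/2}Z_W$. By the second inequality, the probability of any set of outcomes under $W$ is at most $e^{\eps'+\eta\eps/2}=e^\eps$ times its probability under $W'$, plus $\gamma\delta\Lambda/\zeta\le\delta$.

To check accuracy, let $X\in\mathcal T_y$, so that $Z_X\ge1$. Apply part ii) to the labelings at distance at most $r_0$, and the bound $w\le\gamma$ to the others. This gives
$$v_X\le2(k/\zeta)^{k^2K}R_{\bar y}+\gamma\bar R_X.$$
The last term has total mass at most $\zeta$, and failure has probability at most $\zeta$. Since $n\to\infty$, the set $\{z:d_H(z,\bar y)>2\zeta n\}$ has $R_{\bar y}$-probability $o(1)$. Together with part i), the expected fraction of wrong components is at most $4\zeta+o(1)$, uniformly in $y$. As $\zeta$ is arbitrary, the upper bound follows.

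\paragraph{Lower Bound.} Let $\mathcal V$ be a largest component of $\mathcal G(\nu-c)$. We may assume $|\mathcal V|\ge2$, so that $\nu\ge c$. Let $\mu$ be the law of $(y,X)$ when the labels are independent and uniform on $\mathcal V$. Fix a private estimator. Let $F_{gl}$ be the fraction of the items of class $g$ to which it gives label $l$. We claim that for $g,h\in\mathcal V$ with $C_{g\to h}(\tau)\le\nu-c$, every $l\in[k]$ and every constant $\zeta>0$,
\begin{equation}\label{eq:claim}
\PP_\mu(F_{gl}-F_{hl}\ge\zeta)\to0.
\end{equation}
Both $F_{g*}$ and $F_{h*}$ sum to one, so the claim gives $F_{g*}-F_{h*}\to0$ in probability along every edge, and hence for all $g,h\in\mathcal V$. It follows that $\sum_{g\in\mathcal V}F_{gg}\le1+o_P(1)$. Each class contains a fraction $1/|\mathcal V|+o_P(1)$ of the items, so the Bayes risk is at least $1-1/|\mathcal V|-o(1)$, as required.

We now prove (\ref{eq:claim}). Call a pair $(g',\omega)$ \emph{plausible} if $g'\in\mathcal V$ and $\omega$ is a product law on $[k]^m$ with $D(\omega\|P_{g'})\le(\nu-c/2)m$. To \emph{plant} the pair, choose a position $j\in[n]$ uniformly, set $y_j=g'$, and overwrite column $j$ by a draw from $\omega$. Different plantings use independent positions and draws.

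\begin{lemma}\label{lm:plant}
Planting one plausible pair changes $\mu$ by at most $e^{-c_1m}$ in total variation, where $c_1>0$ depends only on $k,\rho,c$. Consequently, $e^{o(m)}$ plantings change $\mu$ by $o(1)$.
\end{lemma}

\begin{lemma}\label{lm:hybrid}
Let $M=e^{o(m)}$ and $N=m^4$. Starting from $\mu$, plant $N$ copies of each of the plausible pairs $(g_b,\omega_b)$, $b\in[M]$, and run the estimator. Let $\hat F_b$ be the fraction of the $N$ positions of group $b$ that receive label $l$. Then $\max_b|\hat F_b-F_{g_bl}|\to0$ in probability, uniformly over the choice of pairs.
\end{lemma}

From here on, let $M=\lceil e^{\eps t}\rceil=\lceil1+\eps/\delta\rceil$. By (\ref{eq:regime}), $M\to\infty$ and $M=e^{o(m)}$. Let $\eta=\min\{1/2,c/(16B)\}$ and $\tau'=(\tau-2\eta)_+$. By (\ref{eq:lip}), $C_{g\to h}(\tau')\le\nu-3c/4$. Let $s$ and $Q_1,\dots,Q_m$ attain this minimum. Draw sets $S_1,\dots,S_M\subseteq[m]$ by putting $i$ in $S_a$ independently with probability $s_i$. Hoeffding's inequality and a union bound over $e^{o(m)}$ events show that some choice of the sets satisfies, for all $a\ne b$,
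\begin{equation}\label{eq:sets}
\begin{gathered}
\sum_{i\in S_a}D_{ig}(Q_i)\le(\nu-c/2)m,\qquad\sum_{i\in S_a\cap S_b}D_{ih}(Q_i)\le(\nu-c/2)m,\\
m-|S_a|\le(1-\eta)t.
\end{gathered}
\end{equation}
For the last condition, note that $S_a=[m]$ if $\tau'=0$, and that otherwise $\tau'm+\eta m\le(1-\eta)t$. Fix such sets.

Draw $(y,X)\sim\mu$, and draw $N$ independent uniform positions for each group $b\in[M]$. For each position of group $b$, draw a column with independent entries. Its $i$th entry has law $Q_i$ if $i\in S_b$, and law $\pi^{(i)}_{h*}$ otherwise. Write these columns into $X$ in a fixed order, and call the result $W$.

For each $a\in[M]$, build $(y^a,X^a)$ from the same draws, with one change. Before writing a column, redraw its entries in the rows $i\notin S_a$. Use $\pi^{(i)}_{g*}$ if the column belongs to group $a$, and $\pi^{(i)}_{h*}$ otherwise. Set the true label of the item to $g$ or $h$ accordingly. Then $X^a$ and $W$ agree on the rows in $S_a$, so $d(X^a,W)\le(1-\eta)t$.

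In $X^a$, the divergence from $P_g$ of the column law of group $a$ is the first sum in (\ref{eq:sets}). The divergence from $P_h$ of the column law of group $b\ne a$ is the second sum. Thus $(y^a,X^a)$ arises from $\mu$ by planting plausible pairs.

Let $E_a$ be the event that $\hat F_a>\hat F_b$ for all $b\ne a$. It depends only on the positions and the output. By Lemmas \ref{lm:plant} and \ref{lm:hybrid}, uniformly in $a$,
$$\PP(E_a\text{ on input }X^a)\ge\PP_\mu(F_{gl}-F_{hl}\ge\zeta)-o(1).$$
On input $W$, the events $E_1,\dots,E_M$ are disjoint. Apply (\ref{eq:group}) conditionally on the positions and the matrices, and average over $a$. We get
$$\frac1M\sum_a\PP(E_a\text{ on input }X^a)\le e^{(1-\eta)\eps t}\Big(\frac1M+\frac\delta\eps\Big)=O(e^{-\eta\eps t})\to0.$$
This proves (\ref{eq:claim}), and with it the theorem.
\end{proof}

\subsection{Proof of Theorem \ref{thm:rate}}

\begin{proof}
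By (\ref{eq:lip}), $I_\tau(\pi)=I(\pi)-o(1)$, so the second statement follows from Theorem \ref{thm:main}. The upper bound in the first statement is Theorem \ref{thm:scores} with $\sigma=\sigma^*$.

The matching lower bound holds without privacy and is essentially that of \cite{glz}. We include the short argument under our assumptions. Choose $g\ne h$ and a product law $Q$ with $\max\{D(Q\|P_g),D(Q\|P_h)\}=mI(\pi)$. Under $Q$, both log-likelihood ratios have variance $O(m)$, by (\ref{eq:second}) below. By Chebyshev's inequality, $Q\le e^{mI(\pi)+O(\sqrt m)}\min\{P_g,P_h\}$ on a set of $Q$-probability at least $1/2$. For independent uniform labels in $\{g,h\}$, the Bayes risk is therefore
$$\frac12\sum_x\min\{P_g(x),P_h(x)\}\ge e^{-mI(\pi)-O(\sqrt m)}.\qedhere$$
\end{proof}

\subsection{Proof of Corollary \ref{cor:coin}}

\begin{proof}
The case $\tau=1$ is trivial, so let $x=1-\tau>0$. Code the answers as $\pm1$, and let $q_i$ be the mean of $Q_i$. We may assume $|q_i|\le\theta$, since projecting onto this interval decreases both divergences. The second derivative of either divergence in $q_i$ is $1/(1-q_i^2)$. So the divergences lie between $(\theta\mp q_i)^2/2$ and $(1-\theta^2)^{-1}$ times these values. It remains to show that (\ref{eq:C}), with these quadratics in place of the divergences, equals $\theta^2\chi(\tau)/2$.

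The choice $s_i=x$ and $\theta+q_i=2\theta/(1+\sqrt x)$ attains this value. Conversely, for $\lambda\in(0,1)$,
$$\frac{(1-\lambda)s_i(\theta-q_i)^2+\lambda s_i^2(\theta+q_i)^2}{2}\ge\frac{2\theta^2\lambda(1-\lambda)s_i^2}{1-\lambda+\lambda s_i}.$$
The right side is convex and increasing in $s_i$, so its average over $i$ is at least its value at $x$. With $\lambda=1/(1+\sqrt x)$, that value is $\theta^2\chi(\tau)/2$.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:scores} and \ref{thm:adaptive}}

\begin{proof}[Proof of Theorem \ref{thm:scores}]
If $n\le K_m$, privacy follows by composition over the $kn$ noisy scores \cite{dr}. Let $n>K_m$ and $d(X,X')=1$. The statistic $G$ has sensitivity $2\Delta$. If $G\le2\Gamma+2\Delta$ on both inputs, both outputs equal $(1,\dots,1)$. Otherwise, say $G(X)>2\Gamma+2\Delta$, and let $\mathcal J$ contain the $K_m$ items with the smallest gaps in $X$. For $j\notin\mathcal J$, the same label leads by more than $2\Gamma$ on both inputs, so the noise cannot change it. On both inputs, the output is therefore the same function of the $q$ variables $G+\xi_0$ and $(\sigma_{jg}+\xi_{jg})_{j\in\mathcal J,g\in[k]}$. Composition gives the privacy inequality in both directions.

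For large $m$ we have $\Gamma\le2\Delta qt=O(\sqrt{mt})=o(m)$. Fix $\zeta\in(0,c/6)$. Call item $j$ \emph{hard} if $\sigma^*_{jy_j}-\sigma^*_{jh}\le3\zeta m$ for some $h\ne y_j$. Items are hard independently. By Chernoff's bound, each is hard with probability at most $p=ke^{3\zeta m-mI(\pi)}$.

Suppose that at most $K_m$ items are hard and that all scores are within $\zeta m$ of $\sigma^*$. On every other item, the true label then leads by more than $\zeta m>4\Gamma+2\Delta$. So the test in step 2 passes, and only hard items can be mislabeled. Thus
$$\EE_{\pi,y}L(\hat y,y)\le p+(np)^{K_m+1}+\PP_{\pi,y}\Big(\max_{j,g}|\sigma_{jg}-\sigma^*_{jg}|>\zeta m\Big).$$
We have $np\le ke^{-cm/2}$ and $K_m\to\infty$. With (\ref{eq:close}), the last two terms are $o(e^{-Cm})$ for every constant $C$. Since $c\le I(\pi)\le B$ and $\zeta$ is arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:adaptive}]
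We use twice the following fact. If two ratios lie in $[0,1]$, have denominators at least $\alpha n$, and have numerators and denominators that each differ by at most $xn$, then the ratios differ by at most $2x/\alpha$.

Changing one row changes each $a_{jg}$ by at most $2/(\alpha m)$. For every other worker $i$, it therefore changes $\hat\pi^{(i)}_{gh}$ by at most $4/(\alpha^2m)$, and its logarithm by at most $4/(\alpha^3m)$. The changed worker's own term moves by at most $\log(1/\alpha)$. So the scores have sensitivity $\Delta$. The running time is clear, and it remains to verify (\ref{eq:close}).

Fix $\zeta>0$. Call item $j$ \emph{clear} if $V_{jy_j}-V_{jh}\ge\alpha m$ for all $h\ne y_j$. In that case $a_{jg}=\II\{y_j=g\}$ for all $g$. By Hoeffding's inequality, the probability that more than $\zeta n$ items are unclear is at most $2^n(ke^{-\alpha^2m/2})^{\zeta n}$.

Let $\tilde\pi$ be the empirical confusion matrices computed from the true labels. For each pair $g,h$, Hoeffding's inequality and a union bound over the $2^m$ sign patterns give
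$$\PP\Big(\sum_i|\tilde\pi^{(i)}_{gh}-\pi^{(i)}_{gh}|>\zeta m\Big)\le2^me^{-2\zeta^2\alpha mn}.$$
Since $n\to\infty$, both probabilities are $o(e^{-Cm})$ for every $C$. Outside these events, the ratio in the definition of $\hat\pi^{(i)}_{gh}$ is within $2\zeta/\alpha$ of $\tilde\pi^{(i)}_{gh}$. Raising it to $\alpha\le\rho$ cannot move it away from $\pi^{(i)}_{gh}$. Hence
$$\max_{j,g}|\sigma_{jg}-\sigma^*_{jg}|\le\alpha^{-1}(k+2/\alpha)\zeta m.$$
As $\zeta$ is arbitrary, (\ref{eq:close}) holds.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:finite} and Corollary \ref{cor:mv}}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
We use a correlation statistic in the manner of \cite{dssuv}. Draw the labels independently and uniformly from $\{g,h\}$, and let
$$f(v)=\frac1n\sum_j\PP(\hat y_j=g\mid T(X_{*j})=v).$$
Write $\EE_g$ for expectation under $P_g$. The Bayes risk is at least $\frac12(1-\EE_gf(T)+\EE_hf(T))$. Let $\omega(v)=\min\{P_g(T=v),P_h(T=v)\}/\kappa$. It suffices to show that $\EE_gf(T)$ and $\EE_hf(T)$ are each within $\sinh(\eps)\sqrt{2m/(n\kappa)}+2m\delta$ of $\EE_\omega f$. We treat $g$; the argument for $h$ is the same.

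Let $u(x)$ be the density of $\omega$ with respect to the law of $T$ under $P_g$, evaluated at $T(x)$. Then $0\le u\le1/\kappa$ and $\EE_gu=1$. The martingale differences $u_i=\EE_g[u\mid x_1,\dots,x_i]-\EE_g[u\mid x_1,\dots,x_{i-1}]$ satisfy
$$\EE_g|u_i|\le2,\qquad\sum_i\EE_gu_i^2\le1/\kappa.$$
Each $u_i$ has mean zero given the coordinates other than $i$. Moreover,
$$\EE_\omega f-\EE_gf(T)=\sum_i\EE Y_i,\qquad Y_i=\frac2n\sum_j\II\{y_j=g\}\,u_i(X_{*j})\,\II\{\hat y_j=g\}.$$

Define $Y_i'$ in the same way, but run the estimator with row $i$ replaced by ones. Given the labels, the other rows and this output, the summands are independent and centered. So $\EE Y_i'=0$ and $\EE(Y_i')^2\le2\EE_gu_i^2/n$.

For a function of the output with values in $[0,U]$, privacy bounds its mean by $e^\eps$ times its mean on a neighboring input, plus $\delta U$. Apply this, given $(y,X)$, to the positive and negative parts of $Y_i$. Their two upper bounds add up to at most $\frac2n\sum_j\II\{y_j=g\}|u_i(X_{*j})|$, which has mean at most $2$. Since $\EE(Y_i')_+=\EE(Y_i')_-$, we obtain
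$$|\EE Y_i|\le\sinh(\eps)\,\EE|Y_i'|+2\delta.$$
Summing over $i$ and applying the Cauchy--Schwarz inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mv}]
Let $T$ count the votes for label $1$. Then $P_1(T=v)$ is proportional to the $v$th elementary symmetric polynomial in the odds $p_i/(1-p_i)$, which are at least $1$. For $v\le m/2$, averaging over nested pairs of sets of sizes $v$ and $m-v$ gives $P_1(T=v)\le P_1(T=m-v)=P_2(T=v)$. Hence
$$\kappa\ge P_1(T\le m/2)\ge e^{-(1+o(1))mJ(p)},$$
by the cited rate of majority voting. The risk of any rule based on counts is at least $\kappa/2$, and Theorem \ref{thm:finite} gives the second statement.

For the upper bound, use (\ref{eq:est}) with $\sigma_{jg}=V_{jg}$ and $\Delta=1$. The minimizing $x$ in $J(p)$ is at least $\rho$, because every logarithm is positive when $x<\rho$. By Chernoff's bound, the true label leads by at most $4\Gamma+2$ with probability at most $\rho^{-4\Gamma-2}e^{-mJ(p)}=e^{-mJ(p)+o(m)}$. Call such items hard, and conclude as in the proof of Theorem \ref{thm:scores}.
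\end{proof}

\subsection{Proof of Technical Lemmas}\label{sec:tech}

\begin{proof}[Proof of Lemma \ref{lm:list}]
i) There are at most $n^K$ sets $\mathcal J$, and at most $(K+1)^{km}$ tuples of empirical distributions for each. A given tuple $(Q_i)$ occurs with probability at most $\exp(-K\sum_iD_{ig}(Q_i))$ \cite[Section 11.1]{ct}. So (\ref{eq:typ}) fails with probability at most $(K+1)^{km}e^{-K\eta m}\le e^{-m}$.

ii) If the conclusion fails, there are classes $g,h$ with $\bar g\ne\bar h$ and a set $\mathcal J$ of $K$ items on which $y=g$ and $y'=h$. Let $Q_i=Q_i^{\mathcal J}$, computed from $X$. Then $\sum_iD_{ig}(Q_i)\le(\nu+\eta)m$ and $\sum_iD_{ih}(Q_i)\le(\nu+\eta+B\eta)m$. Taking $s=(1,\dots,1)$ in (\ref{eq:C}) contradicts (\ref{eq:sep}).

iii) We pass to a regular subfamily by Ramsey's theorem, a device from the theory of list decoding \cite{blin}. Let $u=\lceil\eta^{-2}\rceil$, $M_0=(k^2+k)u$ and $H=Kk^{M_0}$. Choose $M$ so that every coloring of the pairs in $[M]$ with $u+1$ colors has a monochromatic subset of size $M_0$. It suffices to show that $\mathcal L(W)$ has no $M$ elements at pairwise distances greater than $H$.

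Suppose that $\bar y^1,\dots,\bar y^M$ are such elements. For each $a$, some matrix in $\mathcal T_{y^a}$ agrees with $W$ on a set $S_a$ of rows, with $m-|S_a|\le(\tau+\eta)m$. Color the pair $\{a,b\}$ by $\lfloor|S_a\cap S_b|/(\eta^2m)\rfloor$. We obtain a family $\mathcal F$ of size $M_0$ and a number $x$ such that $|S_a\cap S_b|/m\in[x,x+\eta^2]$ for all distinct $a,b\in\mathcal F$.

For $\mathcal U\subseteq\mathcal F$, let $s^{\mathcal U}\in[0,1]^m$ be the average of the indicator vectors of the sets $S_a$, $a\in\mathcal U$. Put $s=s^{\mathcal F}$. If $|\mathcal U|,|\mathcal U'|\ge u$, then $\langle s^{\mathcal U},s^{\mathcal U'}\rangle/m\in[x,x+2\eta^2]$. Indeed, the terms with $a=b$ lie in $[x,1]$ and have total weight at most $1/u$. It follows that $\|s^{\mathcal U}-s\|_2^2\le4\eta^2m$, and so
\begin{equation}\label{eq:profile}
\|s^{\mathcal U}-s\|_1\le2\eta m\quad\text{whenever }|\mathcal U|\ge u.
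\end{equation}

The vector $s$ is feasible in (\ref{eq:C}) at level $\tau+\eta$. Fix an ordered pair $g,h$ with $\bar g\ne\bar h$. By the minimax theorem, (\ref{eq:lip}) and (\ref{eq:sep}), there is a $\lambda\in[0,1]$ such that the numbers
$$\psi_i=\min_Q\big\{(1-\lambda)D_{ig}(Q)+\lambda s_iD_{ih}(Q)\big\}\in[0,B]$$
satisfy $\sum_is_i\psi_i\ge mC_{g\to h}(\tau+\eta)\ge(\nu+c-2B\eta)m$. Fewer than $u$ members $a$ of $\mathcal F$ can violate
\begin{equation}\label{eq:good}
\sum_{i\in S_a}\psi_i\ge(\nu+c-4B\eta)m,
\end{equation}
since otherwise averaging over them would contradict (\ref{eq:profile}). Remove the violators for all ordered pairs. The remaining family $\mathcal F'$ has at least $ku$ members.

Any two members of $\mathcal F'$ assign different components to more than $H$ items. Among these items, there is a set $\mathcal J$ of size $K$ on which the pattern $(y^a_j)_{a\in\mathcal F'}$ is the same. In this pattern, some class $h$ is used by a subfamily $\mathcal U$ of size at least $u$, and some member $a$ uses a class $g$ with $\bar g\ne\bar h$.

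Let $Q_i=Q_i^{\mathcal J}$, computed from $W$. Condition (\ref{eq:typ}) for $a$, and its average over $\mathcal U$, give
$$\sum_{i\in S_a}D_{ig}(Q_i)\le(\nu+\eta)m,\qquad\sum_is^{\mathcal U}_iD_{ih}(Q_i)\le(\nu+\eta)m.$$
By (\ref{eq:profile}), the second inequality implies $\sum_{i\in S_a}s_iD_{ih}(Q_i)\le(\nu+\eta+2B\eta)m$. Combining this with the first, with weights $\lambda$ and $1-\lambda$, yields
$$\sum_{i\in S_a}\psi_i\le(\nu+\eta+2B\eta)m.$$
This contradicts (\ref{eq:good}), because $(1+6B)\eta<c$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:plant}]
After planting $(g,\omega)$, the density of $(y,X)$ with respect to $\mu$ is $\frac1n\sum_jU_j$, where
$$U_j=|\mathcal V|\,\II\{y_j=g\}\,\omega(X_{*j})/P_g(X_{*j}).$$
Under $\mu$, the $U_j$ are independent with mean one. Under $\omega$, the variable $\log(\omega/P_g)$ is a sum of $m$ independent terms, each at most $B$. Since $r\log^2r\le1$ on $(0,1]$, their second moments satisfy
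\begin{equation}\label{eq:second}
\sum_l\omega_i(l)\log^2\frac{\omega_i(l)}{\pi^{(i)}_{gl}}\le B^2+1.
\end{equation}
The mean of the sum is at most $\log n-cm/2$. Bernstein's inequality therefore gives $\omega\{\omega/P_g>ne^{-cm/4}\}\le e^{-c_2m}$ for a constant $c_2>0$.

Split $U_j=U_j'+U_j''$, where $U_j''$ is the part on this exceptional set. Then $\EE U_j''\le e^{-c_2m}$ and $\EE(U_j')^2\le kne^{-cm/4}$. Hence
$$\EE_\mu\Big|\frac1n\sum_jU_j-1\Big|\le\sqrt k\,e^{-cm/8}+2e^{-c_2m}.$$
Planting is a Markov kernel, so it contracts total variation. The statement about many plantings follows from the triangle inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:hybrid}]
For $0\le r\le m$, let $\omega_{b,r}$ be the product law whose first $r$ factors come from $\omega_b$ and whose other factors come from $P_{g_b}$. Divergence is additive over factors, so each pair $(g_b,\omega_{b,r})$ is plausible. The given groups are those with $r=m$. Before planting them, plant $N$ copies of each pair with $r<m$. By Lemma \ref{lm:plant}, this changes the joint law of the labels, the data, the positions of the given groups and the output by $o(1)$.

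Two planted positions coincide with probability at most $(MN(m+1))^2/n=o(1)$, so we may take all positions to be drawn without replacement. Let $\hat F_{b,r}$ be the fraction of group $(b,r)$ that receives label $l$.

Fix $r\ge1$, and run the estimator with row $r$ replaced by ones. In this modified input, the columns of groups $(b,r-1)$ and $(b,r)$ have the same law. Given the modified input, the output and the union of the two groups, the split of the union into two halves is therefore uniform. By Hoeffding's inequality for sampling without replacement, $|\hat F_{b,r}-\hat F_{b,r-1}|>m^{-5/4}$ has probability at most $2\exp(-m^{3/2}/2)$. We first take a union bound over $b$, and then use privacy to restore row $r$:
$$\PP\Big(\max_b|\hat F_{b,r}-\hat F_{b,r-1}|>m^{-5/4}\Big)\le2Me^\eps\exp(-m^{3/2}/2)+\delta.$$
Summing over $r$ and using $m\delta\to0$, we find that $\max_b|\hat F_{b,m}-\hat F_{b,0}|\le m^{-1/4}$ with probability $1-o(1)$.

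Finally, the columns of group $(b,0)$ have law $P_{g_b}$, as do the unplanted columns of class $g_b$. Given the data, the output and the union of these two sets of items, group $(b,0)$ is a uniformly random subset of size $N$. With probability $1-o(1)$, this union contains all but an $o(1)$ fraction of class $g_b$, for every $b$. One more application of Hoeffding's inequality and a union bound give $\max_b|\hat F_{b,0}-F_{g_bl}|\to0$ in probability. None of these bounds depends on the choice of pairs.
\end{proof}

\end{document}
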